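# Unifying Online Learning and Competitive Analysis Without Parameter Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchbinder, Chen, Naor and Shamir (2012) gave an algorithm for experts and uniform metrical task systems (MTS) that attains optimal regret or an optimal competitive ratio, depending on how it is tuned. We remove the tuning and strengthen the benchmark. One algorithm, which knows only the number $n$ of experts, pays at most $\sum_j(\sqrt{L_j}+\sqrt\kappa)^2$, movement included, against every schedule whose successive experts incur costs $L_1,L_2,\dots$. Here $\kappa=\ln n+(\frac32+o(1))\ln\ln n$, and both terms are optimal. The bound does not involve the horizon. It yields the competitive, unfair competitive, static and drifting guarantees simultaneously. For fractional matroid bases we give a tuning-free algorithm whose leading constant is optimal for every matroid.

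**Keywords:** Online Learning, Competitive Analysis, Parameter-Free Algorithms, Switching Costs, Matroids

## 1. Introduction

An online decision-maker can be judged by its regret against a benchmark that rarely moves, or by its competitive ratio against one that moves freely. These criteria call for different behavior. Low regret requires ignoring short fluctuations, while a good competitive ratio requires reacting to them.

Blum and Burch (1997) connected the criteria through the $\alpha$-unfair competitive ratio, in which the benchmark pays $\alpha$ per move. Buchbinder et al. (2012) obtained the ratio $1+(\ln n+\ln\ln n+O(1))/\alpha$, derived regret bounds against fixed and drifting experts, and extended the results to matroids.

Their algorithm must be tuned to one benchmark in advance. When it is tuned for competitiveness, its regret can be linear. When it is tuned for regret, its competitive ratio grows with the horizon. Moreover, no single tuning suits an input that is calm in some periods and volatile in others. We ask whether one algorithm can match the best tuning in every period, and what this costs.

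**Our Contributions:** For experts/MTS we determine the answer up to the second-order term. Our algorithm pays at most $\sum_j(\sqrt{L_j}+\sqrt\kappa)^2$, where $L_j$ is the benchmark's cost during its $j$th stay at an expert. Since
$$(\sqrt L+\sqrt\kappa)^2=\inf_{\alpha>0}\,(1+\kappa/\alpha)(L+\alpha),$$
this is the $\alpha$-unfair guarantee with $\alpha$ chosen in hindsight, separately for each stay. We prove that the best possible constant is $\kappa=\ln n+(\frac32+o(1))\ln\ln n$.

For a matroid of rank $r$, we compete with the best tuning on each interval of any partition of time. We also replace the parameter $\ln(n-r+1)$ of Buchbinder et al. by the logarithm of the largest cocircuit size. This is the correct leading term for every matroid.

The algorithm is a chain of mirror-descent procedures, each responsible for a band of learning rates. Usually every layer of such a hierarchy adds its own movement cost. We add a rank-one quadratic term to the entropy, which lets a layer redirect mass that the layers below are already moving.

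**Related Work:** The closest result is by Daniely and Mansour (2019), who achieve a competitive ratio and sublinear regret together. Their experts algorithm has regret $O(\sqrt{|I|\log(nT)})$, movement included, on every interval $I$. Zhang et al. (2026) study such combined guarantees in smoothed online learning. The incompatibility theorem of Andrew et al. (2013) uses per-round costs that are large relative to movement, so it does not apply here.

Without movement costs, Luo and Schapire (2015) obtain loss-dependent tracking bounds with a $\log T$ factor. Pasteris et al. (2024) use a hierarchy of time scales to obtain regret $O(\sum_j\sqrt{|I_j|\log n})$ for all partitions at once. Our bound depends on losses rather than lengths, has no $\log T$ factor, pays for movement, and has a sharp constant. To our knowledge, even the first two properties had not been obtained together for all partitions.

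Several ingredients are known:

- The shifted entropy and its reduced costs come from Bansal et al. (2010) and Buchbinder et al. (2012).
- Entropies with several learning rates appear in Bubeck et al. (2019), who choose the rates to balance service and movement, and in Chen et al. (2021).
- Coester and Lee (2019) compose entropic updates along a tree.
- Buchbinder et al. (2014) use circumference, the dual of our matroid parameter, for matroid caching.
- The interval count in our lower bound is familiar from Gaussian scan statistics (Siegmund and Venkatraman, 1995).

## 2. Preliminaries: Regret, Competitive Ratio and Schedules

In round $t$ the algorithm sees $c_t\in[0,1]^n$ and chooses a distribution $w_t$ over $n$ experts. It also chooses $w_0$. Put
$$S_0=\sum_t\langle w_{t-1},c_t\rangle,\qquad S_1=\sum_t\langle w_t,c_t\rangle,\qquad M=\sum_t\tfrac12\|w_t-w_{t-1}\|_1 .$$
The learning cost is $S_0$ and the MTS cost is $S_1+M$. Because costs lie in $[0,1]$, we have $S_0\le S_1+M$.

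The *drift* of a sequence of distributions $u_t$ is $\sum_t\frac12\|u_{t+1}-u_t\|_1$. Let $\mathrm{OPT}(\alpha)$ be the minimum of $\sum_t\langle u_t,c_t\rangle$ plus $\alpha$ times the drift. Let $\mathrm{OPT}_k$ be the minimum of $\sum_t\langle u_t,c_t\rangle$ subject to drift at most $k$.

A *schedule* divides the rounds into intervals, called *tenures*, and assigns an expert to each. We write $L_j$ for the cost of the assigned expert during tenure $j$. An algorithm is *$\kappa$-adaptive* if, for every input and every schedule,
$$S_1+M\le\sum_j\bigl(\sqrt{L_j}+\sqrt\kappa\bigr)^2. \tag{1}$$

**Observation 1** *A $\kappa$-adaptive algorithm satisfies, for all $\alpha>0$ and $k\ge0$ simultaneously,*
$$S_1+M\le\Bigl(1+\frac\kappa\alpha\Bigr)(\mathrm{OPT}(\alpha)+\alpha),\qquad S_0\le \mathrm{OPT}_k+2\sqrt{\kappa(k+1)\mathrm{OPT}_k}+\kappa(k+1).$$

Indeed, coupling consecutive distributions optimally shows that a schedule attains $\mathrm{OPT}(\alpha)$. Bounding each term of (1) by $(1+\kappa/\alpha)(L_j+\alpha)$ gives the first inequality. For the second, use $\mathrm{OPT}(\alpha)\le\mathrm{OPT}_k+\alpha k$ and optimize over $\alpha$.

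In the matroid setting, $\mathcal M$ is a loopless matroid on an $n$-element set $E$, with rank function $r(\cdot)$ and rank $r=r(E)$. The vectors $w_t,u_t$ lie in the base polytope $B(\mathcal M)$, and costs are defined as above. The density is $\gamma=\max_{S\neq\emptyset}|S|/r(S)$.

A *cocircuit* is the complement of a hyperplane, that is, of a flat of rank $r-1$. Let $\chi\le n-r+1$ be the largest size of a cocircuit. Every flat $F$ is an intersection of $r-r(F)$ hyperplanes, so
$$|E\setminus F|\le\chi\,(r-r(F)). \tag{2}$$

Implicit constants are absolute unless stated otherwise.

## 3. Results

We state the algorithm for a slightly more general problem. In the *rated experts problem* there are countably many experts $a$, with costs in $[0,2]$. Each has a given rate $\eta_a\in(0,1)$. For some $N\ge16$, every interval $(x/e,x]$ contains the rates of at most $N$ experts. Set
$$\lambda=\ln N,\qquad W=4+\lceil\sqrt{\ln\lambda}\rceil,\qquad \delta_*=\frac{e^{-2W}}{24\lambda},\qquad\delta=\frac{\delta_*}{2WN}.$$

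Each component of the algorithm holds a distribution over experts. After each step it *reports* a number that covers its cost.

---

**Algorithm 1** Rated Experts Algorithm

Run the following for each offset $s\in\{0,\dots,W-1\}$, and play the average of the outputs. Put $\theta_0=1$ and $\theta_m=e^{-mW-s}$ for $m\ge1$.

**Leaves.** Leaf $a$ stays at expert $a$. On a step with cost vector $c$ it reports $\ell_a=c_a/(1-\eta_a)$. Node $0$ is an extra leaf of rate $1/24$, placed at any expert.

**Nodes.** The children of node $m\ge1$ are:

- the leaves with $\eta_a\in(\theta_m,\theta_{m-1}]$, each with shift $\delta_a=\delta$;
- node $m-1$, denoted $*$, with rate $\eta_*=\theta_{m-1}/24$ and shift $\delta_*$.

The node mixes its children's distributions using a probability vector $v$, initially concentrated on $*$. Let $D$ be the Bregman divergence of
$$R(v)=\sum_a\frac{(v_a+\delta_a)(\ln(v_a+\delta_a)-1)}{\eta_a}+\frac{\theta_m}4\Bigl(\sum_a\frac{v_a}{\eta_a}\Bigr)^2.$$

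**A step.** For $m=1,2,\dots$, let $\ell$ be the vector of the children's reports.

1. If the earlier reports of node $m-1$ total less than $1/\theta_{m-1}$, node $m$ is *dormant*. It keeps $v$ and reports $\ell_*$.
2. Otherwise it is *active*. It moves to the minimizer $v'$ of $\langle\ell,v'\rangle+D(v'\|v)$ over the simplex. Let $\varphi$ be the minimum value, and let $\nu_a\ge0$ be the multiplier of $v'_a\ge0$. With $\hat\ell=\ell-\nu$, the node reports
$$\bar\ell=\varphi+3\theta_{m-1}\sum_a\delta_a\hat\ell_a .$$

All sufficiently high nodes are dormant and hold the same *top distribution*.

**A round.** Split $c_t$ into equal steps, small enough that every leaf reports at most $\delta/2$ per step. Among the top distributions produced by these steps, output the cheapest for $c_t$.

---

**Proposition 2** *There is a constant $C$ with the following property. For every schedule, if $\eta_j$ is the rate of the expert used in tenure $j$, Algorithm 1 attains*
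$$S_1+M\le\sum_j\left[\Bigl(1+\frac{C\eta_j}\lambda\Bigr)\frac{L_j}{1-\eta_j}+\frac K{\eta_j}\right],\qquad K=\ln N+\ln\ln N+CW .$$

Giving every expert a copy at each rate of a fixed grid yields the main theorem. Smaller values of $n$ are handled by duplicating experts.

**Theorem 3** *For every $n\ge16$ there is a $\kappa$-adaptive algorithm, depending only on $n$, with*
$$\kappa=\ln n+\tfrac32\ln\ln n+O\bigl(\sqrt{\ln\ln n}\bigr).$$

**Theorem 4** *If an algorithm for $n\ge16$ experts satisfies (1), even up to an additive constant depending on $n$, then*
$$\kappa\ge\ln n+\tfrac32\ln\ln n-8\ln\ln\ln n-O(1).$$

By Observation 1, a single run has competitive ratio $(1+o(1))\ln n$ and static regret $2\sqrt{\kappa\,\mathrm{OPT}_0}+\kappa$. The same run has the corresponding guarantee for every $\alpha$ and every drift. Inequality (1) can be much stronger than all of these. If a schedule has one tenure of cost $L$ and $k$ tenures of cost zero, its excess is $O(\sqrt{L\ln n}+(k+1)\ln n)$. The tuned drifting bound contains the term $\sqrt{kL\ln n}$.

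For one fixed $\alpha$, the tuned algorithm has second-order coefficient $1$ rather than $\frac32$. Theorem 4 shows that the increase is unavoidable for (1). It need not affect asymptotic competitive ratios, however. At the end of Section 4 we show that the same algorithm can also match every tuned ratio.

For matroids, the experts of Algorithm 1 are copies of the following update, which is the algorithm of Buchbinder et al. (2012) in projection form.

---

**Algorithm 2** Matroid Update (rate $\sigma$, shift $\xi$)

Start at $w_0\in B(\mathcal M)$. In round $t$, let $w_t$ minimize
$$\sigma\langle c_t,w\rangle+\sum_e\Bigl[(w_e+\xi)\ln\frac{w_e+\xi}{w_{t-1,e}+\xi}-w_e\Bigr]$$
subject to $w\ge0$ and $w(E\setminus F)\ge r-r(F)$ for all flats $F$.

---

**Theorem 5** *Let $b=\max\{\ln\chi,3\}$. There is an algorithm, depending only on $\mathcal M$, with the following guarantee. Take any sequence $u_t\in B(\mathcal M)$ and any partition of time into intervals $I$. Let $L_I$ and $k_I$ be the service cost and the drift of the sequence within $I$. Then*
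$$S_0\le S_1+M\le\sum_I\Bigl(\sqrt{L_I}+\sqrt{\kappa(k_I+r)}\Bigr)^2,\qquad\kappa=b+O(\sqrt{b\ln b}). \tag{3}$$
*Against a fixed base of cost $L$, the same algorithm satisfies*
$$S_1+M\le L+O\bigl(\sqrt{Lr\ln(e\gamma)}+r\ln(e\gamma)\bigr). \tag{4}$$
*Conversely, for every matroid, a bound on $S_1+M$ of the form (3) requires $\kappa\ge b-O(\ln b)$.*

For spanning trees, $\chi$ is the largest size of a minimal edge cut. For choosing one element from each of several groups, it is the largest group size, however many groups there are.

As in Buchbinder et al. (2012), the matroid result measures the movement of fractional bases; see Gupta et al. (2014) for integral bases. Our upper and lower bounds concern the sum $S_1+M$. We do not claim that the constants are optimal for $S_0$ alone.

## 4. Proofs and Algorithm Derivation

This section proves Proposition 2 and Theorem 3. Appendix A treats matroids, and Appendix B proves the lower bounds.

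Suppose that on a step with costs $c$, a component moves from $p$ to $p'$ and reports $\ell$. We say that it *supports rate $\eta$* if it always satisfies
$$\langle p',c\rangle+\bigl\|(p-e^{-\eta\ell}p')_+\bigr\|_1\le\ell. \tag{5}$$
The report then pays for service and movement even if a parent shrinks the component's weight by $e^{-\eta\ell}$. Supporting a rate implies supporting all smaller rates. Leaf $a$ supports $\eta_a$, since $c_a+1-e^{-\eta_a\ell_a}\le c_a+\eta_a\ell_a=\ell_a$.

Fix an offset and a node $m$. Write $\theta=\theta_m$, $\Theta=\theta_{m-1}$ and $\zeta_m=\theta_m/(4\lambda)$. The children's rates lie in $[\theta,\Theta]$, and $\Theta/\theta\le e^{2W}$. The band contains at most $2WN$ leaves, so
$$\sum_a\delta_a\le2\delta_*,\qquad3\Theta\sum_a\delta_a\le\zeta_m. \tag{6}$$

We show by induction on $m$ that node $m$ supports rate $\theta_m/24$ and reports at most $\frac\delta2\prod_{i=1}^m(1+\zeta_i)\le\delta$. So assume that each child supports its rate and reports $\ell_a\le\delta$. Dormant steps are immediate. Consider an active step.

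**Optimality conditions:** Put $x_a=v_a+\delta_a$ and $V=\sum_av_a/\eta_a$, with primes for the new values. For some real $y$,
$$\ln\frac{x'_a}{x_a}=\mu_a-\eta_a\hat\ell_a,\qquad\text{where }\ \mu_a=\eta_ay+z,\quad z=\frac\theta2(V-V'). \tag{7}$$
Also $\hat\ell_a\le\ell_a$, with equality when $v'_a>0$. The vector $\hat\ell+\nabla R(v')-\nabla R(v)$ is constant. Hence the three-point identity for $D$ gives, for every probability vector $u$,
$$\varphi=\langle\hat\ell,u\rangle+D(u\|v)-D(u\|v'). \tag{8}$$
The definition of $\varphi$ and the choice $u=v$ give $\langle\ell,v'\rangle\le\varphi\le\langle\hat\ell,v\rangle$.

**Every child receives inflow:** We claim that
$$\hat\ell_a\ge0\quad\text{and}\quad\mu_a\ge\frac\theta{24}\,\bar\ell\qquad\text{for all }a. \tag{9}$$
This is the purpose of the quadratic term in $R$.

Suppose we can write $x_a-x'_a=o_a-q_a\mu_a$, with $o_a,q_a\ge0$ and $0<\sum_aq_a\le2$. Define
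$$A=\sum_aq_a\eta_a,\quad B=\sum_aq_a,\quad H=\frac2\theta+\sum_a\frac{q_a}{\eta_a},\quad O_1=\sum_ao_a,\quad O_2=\sum_a\frac{o_a}{\eta_a}.$$
Conservation of mass and the definition of $z$ read
$$Ay+Bz=O_1,\qquad By+Hz=O_2 .$$
Cauchy–Schwarz gives $AH>B^2$. Moreover $O_1\ge\theta O_2$ and $B\le2\le\theta H\le4$. Thus $y=(HO_1-BO_2)/(AH-B^2)\ge0$, and therefore
$$\mu_a\ge\theta y+z\ge\frac{By+Hz}H\ge\frac\theta4\,O_2. \tag{10}$$

We apply this twice. Let $\bar x_a$ be the logarithmic mean of $x_a$ and $x'_a$. Then $x_a-x'_a=\bar x_a(\eta_a\hat\ell_a-\mu_a)$, and $\sum_a\bar x_a\le\sum_a(x_a+x'_a)/2\le2$.

First take $(q_a,o_a)=(\bar x_a,\bar x_a\eta_a\ell_a)$ when $v'_a>0$, and $(q_a,o_a)=(0,v_a)$ otherwise. Then (10) shows that every $\mu_a\ge0$. If $v'_a=0$, it follows that $\eta_a\hat\ell_a=\mu_a+\ln(x_a/\delta_a)\ge0$. So $\hat\ell\ge0$.

Now take $(q_a,o_a)=(\bar x_a,\bar x_a\eta_a\hat\ell_a)$ for all $a$. Since $x'_a\ge x_ae^{-\delta}$, we have $\bar x_a\ge x_a/2$. Thus (10) gives $\mu_a\ge\frac\theta8\langle x,\hat\ell\rangle$. Finally $\bar\ell\le\langle v,\hat\ell\rangle+3\sum_a\delta_a\hat\ell_a\le3\langle x,\hat\ell\rangle$, which proves (9).

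**Bounding the movement and service costs:** Let child $a$ move from $p_a$ to $p'_a$, and put $s_a=\langle p'_a,c\rangle$. For the node, the left side of (5) at rate $\theta/24$ is at most $\sum_aT_a$, where
$$T_a=v'_as_a+\bigl\|(v_ap_a-e^{-\theta\bar\ell/24}v'_ap'_a)_+\bigr\|_1 .$$

If $v'_a=0$, then (7) and (9) give $T_a=v_a\le\delta_a(e^{\eta_a\hat\ell_a}-1)\le2\delta_a\eta_a\hat\ell_a$.

If $v'_a>0$, they give
$$e^{-\theta\bar\ell/24}v'_a\ge e^{-\mu_a}v'_a\ge x_ae^{-\eta_a\ell_a}-\delta_a\ge v_ae^{-\eta_a\ell_a}-\delta_a\eta_a\ell_a .$$
They also give $v_a-v'_a\le x_a\eta_a\ell_a\le2\eta_a\ell_a$. Apply (5) to the child, and note that $0\le\ell_a-s_a\le\delta_a$. We obtain
$$T_a\le v'_as_a+v_a(\ell_a-s_a)+\delta_a\eta_a\ell_a\le v'_a\ell_a+3\delta_a\eta_a\ell_a .$$

Summing over both cases,
$$\sum_aT_a\le\langle v',\ell\rangle+3\Theta\sum_a\delta_a\hat\ell_a\le\bar\ell .$$
Also $\bar\ell\le(1+\zeta_m)\max_a\ell_a$ by (6). This completes the induction.

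Reports are thus bounded, so only finitely many nodes are active at any time. By (5), the reports of any sufficiently high node pay for the sequence of top distributions. Keeping only the cheapest distribution of each round increases neither service nor movement. It remains to bound the reports.

**The potential of a child:** Let $\Psi_a=D(\mathbf 1_a\|v)\ge0$. By (8), every active step satisfies
$$\varphi=\hat\ell_a+\Psi_a-\Psi'_a\le\ell_a+\Psi_a-\Psi'_a\qquad\text{for every child }a. \tag{11}$$
For all children $a,a'$ and all $v$,
$$\Psi_a\le\frac{\ln(1/\delta_a)+1}{\eta_a}+\frac2\theta,\qquad\Psi_a-\Psi_{a'}\le\frac{\ln(1/\delta_a)+1}{\eta_a}+\frac2{\eta_{a'}}. \tag{12}$$

For the first bound, coordinate $a$ of the entropy contributes at most $(1+\delta_a)\ln(1+1/\delta_a)/\eta_a$. The other coordinates contribute at most $V\le1/\theta$ in total. The quadratic term contributes at most $1/(4\theta)$.

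For the second bound, note that up to a term independent of $a$, the potential $\Psi_a$ equals
$$\frac1{\eta_a}\left[\int_{\delta_a}^{1+\delta_a}\ln x\,dx+\frac\theta{4\eta_a}-\frac{\theta V}2-\ln x_a\right].$$
The integral lies in $[-1,0]$, so the bracket lies in $[-2,\ln(1/\delta_a)+1]$.

Now sum the equality in (11) over an interval of active steps, and substitute into the definition of $\bar\ell$. By (6), (12) and $\ln(1/\delta)=O(\lambda)$,
$$\sum\bar\ell\le(1+\zeta_m)\sum\varphi+\zeta_m\frac{\ln(1/\delta)+3}\theta\le(1+\zeta_m)\sum\varphi+O(1). \tag{13}$$

**Following a schedule:** Let the leaf used in tenure $j$ be a child of node $m_j$, and let $\bar m=\max_jm_j$. Put
$$F_j=\frac{L_j}{1-\eta_j}+\frac{\ln(1/\delta)+3}{\eta_j},\qquad G_j=\begin{cases}W^2/\theta_{m_j-1}&m_j\ge2,\\0&m_j=1.\end{cases}$$
A *level-$m$ interval* is a maximal run of consecutive tenures with $m_j\le m$. Let $X_m(I)$ be the total report of node $m$ during such an interval $I$. We claim that
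$$X_m(I)\le(1+\zeta_m)\Bigl[\Psi_*^I+\sum_{j\text{ in }I:\ m_j=m}\bigl(F_j+O(G_j)\bigr)+\sum_{I'}X_{m-1}(I')\Bigr]+O(1/\theta_{m-1}). \tag{14}$$
Here $I'$ ranges over the level-$(m-1)$ intervals inside $I$. The term $\Psi^I_*$ is the value of $\Psi_*$ when the active part of $I$ begins, or zero if that part is empty.

The dormant part of $I$ contributes at most $1/\theta_{m-1}+1$. In the active part, apply (11) to the scheduled leaf during tenures with $m_j=m$, and to $*$ at all other times. The potentials telescope except where we change children.

For $m\ge2$, pass from $*$ to the leaf at the start of each such tenure, and back at its end. By (12), the two changes cost at most
$$\frac{\ln(1/\delta)+3}{\eta_j}+\frac{\ln(1/\delta_*)+3}{\eta_*}.$$
The second term is $O(G_j)$, because $\ln(1/\delta_*)=O(W^2)$. For $m=1$, leave $*$ once, at extra cost $2/\eta_*=48$, and then pass directly from leaf to leaf. In both cases (13) gives (14).

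Unroll (14) from level $\bar m$. There $I$ is the entire horizon, so $\Psi^I_*=0$. The last term is $O(1/\eta_j)$ for any tenure with $m_j=\bar m$.

At a level $m<\bar m$ there are at most $2|\{j:m_j>m\}|$ intervals. For each of them, $\Psi^I_*+O(1/\theta_{m-1})=O(W^2/\theta_m)$ by (12). Charge these terms to the tenures with $m_j>m$. The charges to tenure $j$ form a geometric series with sum $O(G_j)$.

Write $X_m$ for the total report of node $m$ over the whole horizon. Since $\prod_{i\ge m}(1+\zeta_i)\le1+\theta_m/\lambda$ and $\theta_{m_j}<\eta_j$, we conclude that
$$X_{\bar m}\le\sum_jY_j,\qquad Y_j=(1+\eta_j/\lambda)F_j+O(G_j+1/\eta_j).$$

**The nodes above the schedule:** For $m>\bar m$, apply (11) to $*$ throughout. By (13), $X_m\le(1+\zeta_m)X_{m-1}+O(1)$. If node $m$ never becomes active, then $X_m=X_{m-1}$. If it does, then
$$e^{(m-1)W}\le X_{m-1}\le2X_{\bar m}+O(m).$$
So only $O(1+\ln(1+X_{\bar m})/W)$ of these nodes become active. Furthermore,
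$$\ln(1+X_{\bar m})\le\sum_j\ln(1+Y_j)\le\sum_j\Bigl(\ln\frac\lambda{\eta_j}+\frac{\eta_jY_j}\lambda\Bigr).$$
As $\ln\lambda\le W^2$, the cost for this offset is at most
$$\sum_j\Bigl[\bigl(1+O(\eta_j/\lambda)\bigr)F_j+O(G_j+W/\eta_j)\Bigr]. \tag{15}$$

**Averaging over offsets:** In (15), only $G_j$ depends on $s$. When it is nonzero, it equals $W^2e^k$ for an integer $k\equiv s\pmod W$ with $e^k\le1/\eta_j$. Its average over $s$ is therefore at most $2W/\eta_j$. The cost $S_1+M$ is convex in the sequence played, and $\ln(1/\delta)=\ln N+\ln\lambda+O(W)$. Proposition 2 follows. ∎

**Choosing the rates:** Let $b\ge2$ and $\varepsilon_0\ge b$. For $L\ge0$ and $\Gamma>0$, the grid $\{\varepsilon_0e^{-k/\sqrt b}:k=0,1,\dots\}$ contains a point $\varepsilon$ with
$$(1+\varepsilon)(L+\Gamma/\varepsilon)\le\Bigl(\sqrt L+\sqrt{(1+2/b)\Gamma}\Bigr)^2. \tag{16}$$
If $\sqrt{\Gamma/L}\le\varepsilon_0$, take the grid point nearest to it in ratio. Then $\varepsilon L+\Gamma/\varepsilon\le2\sqrt{L\Gamma}\cosh(1/(2\sqrt b))$. Otherwise take $\varepsilon_0$, for which $\varepsilon L+\Gamma/\varepsilon\le2\Gamma/b$. Either estimate implies (16).

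To prove Theorem 3, let $\varepsilon_0=b=\ln n$. Give each expert a copy of rate $\varepsilon/(1+\varepsilon)$ for every grid point $\varepsilon$. Merging the weights of the copies does not increase cost. We can take $n\le N=O(n\sqrt b\ln b)$, so
$$K=b+\tfrac32\ln b+O(\sqrt{\ln b}).$$
Put $\varepsilon'=(1+C/\lambda)\varepsilon$ and $K'=(1+C/\lambda)K$. The term of tenure $j$ in Proposition 2 is
$$L_j+\varepsilon'L_j+K+K/\varepsilon\le(1+\varepsilon')(L_j+K'/\varepsilon').$$
Choose the copy for each tenure by (16). This gives (1) with $\kappa=(1+2/b)K'=K+O(1)$. ∎

**Algorithms as experts:** Suppose each expert $a$ is an online algorithm playing $w^a_t$ in a convex set of diameter at most $d$ for $\frac12\|\cdot\|_1$. Charge the expert its own service and movement, divided by $d$. If Algorithm 1 outputs $p_t$, play $\sum_ap_{t,a}w^a_t$. The increment of this point is
$$\sum_ap_{t,a}(w^a_t-w^a_{t-1})+\sum_a(p_{t,a}-p_{t-1,a})w^a_{t-1}.$$
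Hence its total cost is at most $d$ times that of Algorithm 1.

In particular, take any countable list of experts algorithms. For each $k\ge1$, add one of them to the construction of Theorem 3 with rate $e^{-k}$, using each infinitely often. This increases $N$ by one, so Theorem 3 still holds. For every $\epsilon>0$, Proposition 2 with a single tenure bounds our cost by $1+\epsilon$ times that of any listed algorithm, plus a term independent of the input. Listing all rational tunings of Buchbinder et al. (2012) recovers their ratio for every $\alpha$, to arbitrary precision.

## Appendix A. Proofs for the Matroid Case

Put $g_{t,e}=\ln(w_{t,e}+\xi)$. The optimality conditions of Algorithm 2 give multipliers $y_F\ge0$, supported on the flats whose constraints are tight. With $y_e=\sum_{F\not\ni e}y_F$,
$$g_{t,e}-g_{t-1,e}\ge\sigma(y_e-c_{t,e}),\qquad\text{with equality if }w_{t,e}>0. \tag{17}$$

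**The update is feasible:** Assume $w_{t-1}\in B(\mathcal M)$. The function $S\mapsto w_t(E\setminus S)-r+r(S)$ is submodular and nonnegative. So the intersection $F_0$ of all tight flats is tight. For $e\in F_0$ we have $y_e=0$, and hence $w_{t,e}\le w_{t-1,e}$. Therefore
$$w_t(E)\le r(F_0)+(r-r(F_0))=r .$$
Together with the constraints, this gives $w_t\in B(\mathcal M)$.

**Bounding the movement and service costs:** Let $Y_t=\sum_Fy_F(r-r(F))=\langle y,w_t\rangle$. By (2), $\sum_ey_e\le\chi Y_t$. By (17), coordinate $e$ increases by at most $\sigma(w_{t,e}+\xi)y_e$. The movement in round $t$ is thus at most $\sigma(1+\xi\chi)Y_t$.

The quantity $\langle w_t+\xi\mathbf 1,g_t-g_{t-1}\rangle$ is a relative entropy between vectors of equal mass, so it is nonnegative. Hence (17) gives
$$\langle c_t,w_t\rangle=Y_t-\frac{\langle w_t,g_t-g_{t-1}\rangle}\sigma\le Y_t+\frac\xi\sigma\langle\mathbf 1,g_t-g_{t-1}\rangle .$$
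Since $u_t$ satisfies all the constraints,
$$Y_t\le\langle y,u_t\rangle\le\langle c_t,u_t\rangle+\frac{\langle u_t,g_t-g_{t-1}\rangle}\sigma .$$

Take $\xi=1/(b\chi)$ and $\sigma=\varepsilon/(1+1/b)$. The coordinates of $g_t$ lie in a fixed interval of length $\Lambda_0=\ln(1+1/\xi)$. Summation by parts gives $\sum_{t\in I}Y_t\le L_I+\Lambda_0(k_I+r)/\sigma$. Also $n\xi\le r/b$ by (2). So on every interval $I$, Algorithm 2 pays at most
$$(1+\varepsilon)\Bigl(L_I+\frac{\Lambda(k_I+r)}\varepsilon\Bigr),\qquad\Lambda=(1+1/b)^2\Lambda_0\le b+O(\ln b). \tag{18}$$

**Removing the tuning:** Let $\rho=\frac12\sqrt{(\ln b)/b}$. For each $\varepsilon\in\{be^{-k/\sqrt b}:k\ge0\}$, use the above copy of Algorithm 2 as an expert of rate $\rho\varepsilon/(1+\varepsilon)$, with $d=r$. The scaled costs lie in $[0,2]$. We have $N=O(\sqrt b\ln b)$ and $K=O(\ln b)$.

By Proposition 2 and (18), for an absolute constant $C'$, assigning the copy $\varepsilon$ to $I$ contributes at most
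$$\bigl(1+(1+C'\rho)\varepsilon\bigr)\Bigl(L_I+\frac{\Lambda(k_I+r)+rK/\rho}\varepsilon\Bigr).$$
Apply (16) to $\varepsilon'=(1+C'\rho)\varepsilon$. This proves (3), with
$$\kappa=(1+2/b)(1+C'\rho)(\Lambda+K/\rho)\le b+O(\sqrt{b\ln b}).$$

**Fixed bases:** The vector $\mathbf 1/\gamma$ lies in the matroid polytope, so some $w_0\in B(\mathcal M)$ dominates it. Run Algorithm 2 from this point with $\xi=0$. The estimates above bound its cost by $(1+\sigma)(L+r\ln\gamma/\sigma)$.

Apply Proposition 2 once more, with $N=16$ and two experts of rate $e^{-k}$ for each $k\ge1$. One is this unshifted update with $\sigma=e^{-k}$. The other is the algorithm just constructed. Choosing the best expert of the first kind gives (4).

Choosing the best expert of the second kind gives cost $X+O(\sqrt{rX}+r)$, where $X$ is the right side of (3). Since $\sqrt X\le\sum_I(\sqrt{L_I}+\sqrt{\kappa(k_I+r)})$, the extra terms increase $\sqrt\kappa$ by only $O(1)$. Thus (3) is preserved. ∎

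## Appendix B. Lower Bounds

**The input:** Fix $h\in(0,1)$. Each expert receives *bursts* according to an independent Poisson process of rate one, and bursts are presented in order of arrival. A burst is a sequence of rounds with cost $h$ on that expert and zero elsewhere. After each round it continues with probability $1-h$, as in the usual ski-rental distribution. Its total cost has mean $1$ and second moment $2-h$.

By convexity we may assume that the algorithm chooses its distributions deterministically. Let $q_j$ be its weight on the affected expert after $j$ rounds of a burst. Given the past, the burst costs it at least
$$\sum_{j\ge1}(1-h)^{j-1}(hq_j+q_{j-1}-q_j)=q_0$$
in expectation. The weights sum to one, so the algorithm pays at least $A$ in expectation during time $[0,A]$.

**The Gaussian limit:** For an interval $J\subseteq[0,1]$, let $L_i(J)$ be the cost of expert $i$ during $AJ$. As $A\to\infty$, any finite collection of the variables
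$$\frac{A|J|-L_i(J)}{\sqrt{(2-h)A}}$$
converges jointly in law to the increments $B_i(J)$ of independent standard Brownian motions. Their second moments are bounded, so expectations of maxima of their sums converge too. By concavity of the square root,
$$(\sqrt{L_i(J)}+\sqrt\kappa)^2\le L_i(J)+2\sqrt{\kappa A|J|}+\sqrt{\frac{\kappa}{A|J|}}\,\bigl|L_i(J)-A|J|\bigr|+\kappa .$$
The last two terms have bounded expectation as $A\to\infty$.

Fix any finite family of schedules on $[0,1]$, and apply (1) to the best of them. Take expectations, divide by $\sqrt A$, and let $A\to\infty$ and then $h\to0$. We obtain
$$\mathbb E\max_{\text{schedules}}\ \sum_j\Bigl(B_{i_j}(J_j)-\sqrt{2\kappa|J_j|}\Bigr)\le0. \tag{19}$$

We use two standard Gaussian estimates. A standard normal exceeds $u\ge1$ with probability $\Theta(e^{-u^2/2}/u)$. The maximum of $m\ge3$ independent standard normals has expectation $\sqrt{2\ln m}-O(\ln\ln m/\sqrt{\ln m})$.

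**Proof of Theorem 4:** We may assume that $n$ is large. Put
$$b=\ln n,\quad\beta=\ln b,\quad\kappa_0=b+\tfrac32\beta-8\ln\beta,\quad u=\sqrt{2\kappa_0},\quad g=\frac{12\beta}b,\quad Q=\Bigl\lfloor\frac1{g\beta^2}\Bigr\rfloor .$$
Assume $\kappa\le\kappa_0$, since otherwise we are done. Consider schedules with three tenures $[0,s]$, $[s,t]$, $[t,1]$, where $s$ and $1-t$ belong to $\{g,2g,\dots,Qg\}$. Split the experts into two halves. Choose the middle interval $J$ and an expert $i$ of the first half to maximize $Z_{i,J}=B_i(J)/\sqrt{|J|}$. Call this maximum $Z$.

Of any two distinct middle intervals $J,J'$, one extends beyond the other by at least $g$. So $Z_{i,J}$ and $Z_{i,J'}$ have correlation at most $\sqrt{1-g}$, and their sum has variance at most $4-g$. Both exceed $u$ with probability at most
$$e^{-2u^2/(4-g)}\le e^{-\kappa_0(1+g/4)}\le e^{-\kappa_0}b^{-3}.$$
There are $Q^2\le b^2$ middle intervals. By Bonferroni's inequality, a given expert exceeds $u$ on one of them with probability
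$$\Omega(Q^2e^{-\kappa_0}/\sqrt b)=\Omega(\beta^2/n).$$
The experts are independent, so $\Pr[Z\le u]\le e^{-\Omega(\beta^2)}\le b^{-3}$.

Since $Z$ is at least a fixed standard normal variable, Cauchy–Schwarz bounds the expected loss on the event $Z\le u$ by $O(\sqrt b\cdot b^{-3/2})$. The middle tenure therefore contributes at least $\frac14(u-\sqrt{2\kappa})-O(1/b)$ to (19).

For each outer tenure choose the best expert of the second half. These experts are independent of $s$ and $t$, and the outer tenures have length at most $\beta^{-2}$. Their expected contribution is at least
$$-\frac2\beta\cdot O\Bigl(\frac\beta{\sqrt b}\Bigr)=-O(1/\sqrt b).$$
Thus (19) forces $u-\sqrt{2\kappa}=O(1/\sqrt b)$, that is, $\kappa\ge\kappa_0-O(1)$. ∎

**The converse in Theorem 5:** Send bursts only to the elements of a largest cocircuit. Every fractional base gives this set weight at least one, so the algorithm again pays at least one per unit of time in expectation.

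A fixed base of the complementary hyperplane, together with any element of the cocircuit, is a base. Use $k+1$ consecutive periods of length $A$, and choose the cheapest element of the cocircuit in each. This sequence has drift at most $k$. Its expected cost per period is $A-\sqrt{(2-h)A}\,(\mu+o(1))$, where $\mu$ is the expected maximum of $\chi$ independent standard normals.

Apply (3) with a single interval, and use Jensen's inequality. Divide by $k+1$, and let $k\to\infty$, then $A\to\infty$, then $h\to0$. We get $\sqrt2\,\mu\le2\sqrt\kappa$. Hence $\kappa\ge\mu^2/2\ge b-O(\ln b)$. ∎
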